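# Exact Optimality of Deterministic Scheduling for Wireless Networks with Continuous Markov Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** With discrete channel states, a scheduler that minimizes average power under delay constraints usually has to randomize. For one link with continuous i.i.d. gains, Wu and Chen showed that deterministic policies come arbitrarily close to the optimum. We prove that randomization can be removed exactly in every network with countably many queue states, over every observed stationary Markov channel whose marginal law has no atoms. For any finite list of integrable costs, each steady state of a probabilistic policy is matched by a steady state of one deterministic stationary policy. The channel need not be mixing or have a transition density, and no convexity, continuity or compactness is assumed. The same proof gives an average-cost counterpart of the Feinberg–Piunovskiy theorem. It holds for Borel Markov decision processes with atomless transitions that are either dominated by one measure or irreducible under every stationary policy. If atoms are allowed, $L$ costs require at most $L$ randomizations, all at atoms. Counterexamples show that the Markov property and the condition on the queue dynamics cannot simply be omitted.

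## I. Introduction

Cross-layer scheduling saves energy by holding packets until the channel is good, and it pays for the saving in delay. The best schedule under average delay constraints solves a constrained Markov decision process (CMDP). A basic question for the designer is whether that schedule needs random decisions, or whether a fixed map from queue and channel states to actions is enough.

Works [1–5] study the delay-power tradeoff and the underlying CMDP with discrete states. Berry and Gallager [1] analyzed the tradeoff at large delay. In [2], the tradeoff curve was shown to be piecewise linear, with deterministic policies at its vertices. Multi-state fading was treated in [3], and finite-state Markov fading in [4]. For finite unichain CMDPs, Ross [5] proved that one randomization per constraint suffices.

Wu and Chen [6] observed that a continuous channel state can take over the role of these randomizations. For one link with a finite buffer and i.i.d. gains, they constructed deterministic policies whose power is within a factor $1+O(1/M)$ of the minimum, for every integer $M$. In that setting only finitely many integrals over the channel gain matter, so the Dvoretzky–Wald–Wolfowitz theorem [7] also gives exact attainment. Both arguments depend on independent fading. When fading is correlated, the queue length is correlated with the channel, and there is a balance equation for every channel value. A change of policy then moves the whole joint distribution.

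The strongest general results that we know concern total costs. Feinberg and Piunovskiy [8] proved that deterministic stationary policies suffice for atomless discounted and uniformly absorbing models. Dufour and Prieto-Rumeau [9] reproved and extended this theorem through extreme points of sets of occupation measures. An average-cost model with a uniform minorization reduces to a discounted one, but neither an infinite buffer nor Gauss–Markov fading has such a minorization. For average costs, Arapostathis and Yüksel [10] gave conditions under which deterministic policies approximate probabilistic ones. We are not aware of an exact theorem at this level of generality.

In this paper we prove such a theorem for steady states. It requires either that the queue transitions be dominated by one measure, which is automatic for packet queues, or that every stationary policy be irreducible. Theorem 1 confines all randomization to at most $L$ atoms, where $L$ is the number of costs. Theorem 2 removes it altogether for continuous states. Theorem 3 preserves ergodicity when the full state has a transition density. Theorem 4 shows, for packet networks with finitely many actions and constrained backlogs, that a deterministic steady state is optimal among all causal policies.

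The outer argument is the extreme-point method of Lindenstrauss [11], also used in [9]. To apply it, one must perturb a steady state by a bounded relative amount. The usual route solves a Poisson equation, which may have no bounded solution here. Our main step is a recursion that adds a perturbation only where there is room for it. A reverse martingale argument, in the spirit of Blackwell and Freedman [12], shows that room keeps reappearing, even if the channel never forgets its past.

## II. System Model

Consider a slotted network. All spaces below are standard Borel, and all maps and kernels are Borel.

In the physical layer, the channel state $h_n\in\mathcal H$ is a stationary Markov chain with kernel $K$ and marginal law $m$. We call the channel *continuous* if $m$ has no atoms. Examples are i.i.d. gains with a density, Gauss–Markov Rayleigh fading, and sum-of-sinusoids fading with $h_n$ the vector of phases. In the last example, $h_{n+1}$ is a function of $h_n$. An arbitrary stationary fading process also fits if $h_n$ is taken to be its whole past.

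In the data link and network layers, the queue state $q_n\in\mathcal Q$ collects all controlled variables, such as backlogs, battery levels and packet ages. The scheduler observes $x_n=(q_n,h_n)\in\mathcal X=\mathcal Q\times\mathcal H$. It chooses an action $s_n\in\mathcal S$ with $(x_n,s_n)$ in a Borel set $\mathcal K$ of feasible pairs. We assume that $\mathcal K$ contains the graph of some map $\mathcal X\to\mathcal S$. Given the past, the next state has law

$$
P(dq',dh'\mid x,s)=p(dq'\mid x,s)\,K(h,dh'). \tag{1}
$$

The kernel $p$ describes arrivals, routing, losses and service. Throughout Section III we assume one of the following conditions.

**(A)** There is a probability measure $\lambda$ on $\mathcal Q$ such that $p(\cdot\mid x,s)\ll\lambda$ for all $(x,s)\in\mathcal K$.

**(B)** The space $\mathcal H$ is a single point, and the state process is $\varphi$-irreducible [13] under every stationary probabilistic policy.

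Condition (A) always holds when $\mathcal Q$ is countable, and it places no restriction on the channel. When $\mathcal H$ is a single point, (1) is a general Borel Markov decision process with state $q$.

Performance is measured by finitely many cost functions on $\mathcal K$. The link of [6] has $K(h,\cdot)=m$ and two costs: the energy $\xi(s)/h$, and the delay $q/\bar a$, where $\bar a$ is the arrival rate. Our aim is to reproduce all average costs without randomization.

## III. Randomization Can Be Removed Exactly

A probabilistic policy is a kernel $f(ds\mid x)$ supported on feasible actions. It is *deterministic* if every $f(\cdot\mid x)$ is a point mass. For a measure $g$ on $\mathcal K$, let $g_X$ and $g_H$ denote its state and channel marginals, and put $gP=\int P(\cdot\mid x,s)\,dg$. A *steady state* is a probability measure $g$ on $\mathcal K$ such that

$$
g_H=m,\qquad g_X=gP. \tag{2}
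$$

These are the constraints of the variational problem in [6], written for the model (1). Disintegrating $g=g_X(dx)f(ds\mid x)$ gives a policy under which $g_X$ is invariant. Started from $g_X$, that policy has expected cost $\int c\,dg$ in every slot. We call $g$ deterministic if $f$ can be chosen deterministic.

We first place a given steady state in a compact set on which its costs are continuous. We then construct bounded perturbations wherever a policy randomizes. Finally, we show that a suitable extreme point admits very few such perturbations.

Identify $\mathcal Q$, $\mathcal H$ and $\mathcal S$ with Borel subsets of $[0,1]$. Measures on the cube $[0,1]^3$ carry the weak topology.

**Lemma 1.** *Let $g$ be a steady state and let $c=(c_1,\dots,c_L)$ be $g$-integrable. There is a lower semicontinuous $\Psi:[0,1]^3\to[0,\infty]$ with $R=\int\Psi\,dg<\infty$ such that*

$$
F=\Big\{g'\text{ a steady state}:\ \int\Psi\,dg'\le R,\ \ \int c\,dg'=\int c\,dg\Big\} \tag{3}
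$$

*is compact and convex.*

*Proof.* It suffices to test (2) on rectangles with rational endpoints. Hence there are countably many bounded Borel functions $e_j$ such that a probability measure $g'$ on $\mathcal K$ is a steady state exactly when $\int e_j\,dg'=0$ for all $j$.

By Lusin's theorem, there are compact sets $C_1\subset C_2\subset\cdots\subset\mathcal K$ with $g(C_k^c)\le2^{-k}$, on each of which $c$ and all the $e_j$ are finite and continuous. By the de la Vallée-Poussin theorem, there is a continuous increasing $\Phi\ge0$ with $\Phi(t)/t\to\infty$ and $\int\Phi(|c|)\,dg<\infty$. Put

$$
\Psi=\Phi(|c|)+\sum_{k\ge1}\mathbb I_{C_k^c}
$$

on $\bigcup_kC_k$, and $\Psi=\infty$ elsewhere. Then $R<\infty$. Each sublevel set of $\Psi$ is a closed subset of some $C_k$, so $\Psi$ is lower semicontinuous.

The set $\mathcal P$ of probability measures with $\int\Psi\,dg'\le R$ is therefore compact and convex. Its members are concentrated on $\mathcal K$ and satisfy $g'(C_k^c)\le R/k$.

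Let $r$ be one of the $c_i$ or $e_j$. Truncating $r$ at $\pm t$ changes $\int r\,dg'$ by an amount that tends to zero uniformly on $\mathcal P$ as $t\to\infty$. Extend the truncated function from $C_k$ to a continuous function on the cube, bounded by $t$. This changes the integral by at most $2tR/k$. Thus $g'\mapsto\int r\,dg'$ is a uniform limit of continuous maps on $\mathcal P$. It follows that $F$ is a closed convex subset of $\mathcal P$. ∎

For the next two lemmas, fix any steady state $g$ with policy $f$, and let $(q_n,h_n,s_n)_{n\in\mathbb Z}$ be its stationary process. Write $\mathbf h=(h_n)_{n\in\mathbb Z}$. By (1), from any time onward we may generate the channel first and the queues and actions afterward. This gives two facts.

- **(P1)** Given all variables up to time $n$, the law of $(h_k)_{k>n}$ depends only on $h_n$.
- **(P2)** Given $\mathbf h$, the sequence $\dots,q_n,(q_n,s_n),q_{n+1},\dots$ is a Markov chain with transitions $f$ and $p$.

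We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law, and $\|\mu\|=\sup_{|\phi|\le1}|\int\phi\,d\mu|$ for the total variation norm.

**Lemma 2.** *As $k\to\infty$,*

$$
\varepsilon_k:=\sup_{l\ge k}\ \mathbb E\,\big\|\mathcal L(q_0\mid\mathbf h,q_k)-\mathcal L(q_0\mid\mathbf h,q_l)\big\|\to0, \tag{4}
$$

$$
\delta_k:=\mathbb E\,\big\|\mathcal L(q_k\mid\mathbf h,q_0,s_0)-\mathcal L(q_k\mid\mathbf h,q_0)\big\|\to0. \tag{5}
$$

*Proof.* Compare the law of $(\mathbf h,q_0,q_k)$ with the law obtained by making $q_0$ and $q_k$ conditionally independent given $\mathbf h$. Let $\sigma_k$ be the singular mass of the first law with respect to the second. Then $\sigma_k$ is the expected singular mass of $\mathcal L(q_0\mid\mathbf h,q_k)$ with respect to $\mathcal L(q_0\mid\mathbf h)$. The same is true with $q_0$ and $q_k$ exchanged. We claim that

$$
\inf_{k\ge1}\sigma_k=0. \tag{6}
$$

Under (A), property (P2) gives $\mathcal L(q_0,q_1\mid\mathbf h)\ll\mathcal L(q_0\mid\mathbf h)\otimes\lambda$. A law dominated by a product measure is dominated by the product of its own marginals. Hence $\sigma_1=0$.

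Under (B), the state kernel $P_f$ is $\varphi$-irreducible and has the invariant probability $g_X$. If $d$ is its period, the ergodic theorem for such chains [13, Ch. 13] gives

$$
\Big\|\frac1d\sum_{j=0}^{d-1}P_f^{nd+j}(x,\cdot)-g_X\Big\|\to0\quad\text{for $g_X$-almost every }x.
$$

The singular mass of $P_f^{nd}(x,\cdot)$ is at most $d$ times this norm. Bounded convergence gives $\sigma_{nd}\to0$, which proves (6).

Next, let $\mathcal A_1\supset\mathcal A_2\supset\cdots$ be $\sigma$-fields containing $\sigma(\mathbf h)$. Put $\kappa_k=\mathcal L(q_0\mid\mathcal A_k)$ and $\kappa=\mathcal L(q_0\mid\mathbf h)$. Suppose that $\kappa_j$ has expected singular mass $\sigma$ with respect to $\kappa$. Let $\rho(\omega,q)$ be a jointly measurable density of its absolutely continuous part.

Under the measure $\mathbb P(d\omega)\kappa(\omega,dq)$, let $\rho_k$ be the conditional expectation of $\rho$ given $\mathcal A_k\otimes\mathcal B(\mathcal Q)$, for $k\ge j$. Then $\kappa_k\ge\rho_k\kappa$, and the difference has expected mass $\sigma$. The reverse martingale $\rho_k$ converges in $L^1$. Therefore

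$$
\limsup_{k,l\to\infty}\mathbb E\|\kappa_k-\kappa_l\|\le2\sigma. \tag{7}
$$

To obtain (4), let $\mathcal A_k$ be generated by $\mathbf h$ and $(q_j,s_j)_{j\ge k}$. By (P2), $\kappa_k=\mathcal L(q_0\mid\mathbf h,q_k)$, so (6) and (7) apply.

To obtain (5), condition on $\mathbf h$ and the past, ending the past successively at $(q_{-1},s_{-1})$, at $q_{-1}$, at $(q_{-2},s_{-2})$, at $q_{-2}$, and so on. By (P2), the conditional laws of $q_0$ alternate between $\mathcal L(q_0\mid\mathbf h,q_{-k},s_{-k})$ and $\mathcal L(q_0\mid\mathbf h,q_{-k})$. By (6) and (7), the expected distance between consecutive terms tends to zero. A time shift by $k$ gives (5). ∎

**Lemma 3.** *Let $B\subset\mathcal X$ satisfy $g_X(B)>0$. Let $v(x,s)$ satisfy $|v|\le1$ and $\int v(x,s)f(ds\mid x)=0$ for all $x$. There are functions $\theta(x)$ and $u(x)\ge0$ with*

$$
|\theta|+u\le1,\qquad u=0\text{ outside }B,\qquad\int u\,dg_X>0, \tag{8}
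$$

*such that both $(1+w)g$ and $(1-w)g$ are steady states for $w=\theta+uv$.*

*Proof.* Write $v_n=v(x_n,s_n)$. Starting from $\theta_0=0$, define random variables

$$
u_n=(1-|\theta_n|)\,\mathbb I\{x_n\in B\},\qquad
\theta_{n+1}=\mathbb E[\theta_n+u_nv_n\mid\mathbf h,q_{n+1}]. \tag{9}
$$

By induction, $u_n\ge0$ and $|\theta_n|+u_n\le1$. By (P1), $\theta_n$ and $u_n$ are functions of $q_n$ and $(h_k)_{k\le n}$. By (P2), $\mathbb E[v_n\mid\mathbf h,q_n]=0$, and hence

$$
\mathbb E[\theta_n\mid\mathbf h]=0. \tag{10}
$$

We first show that the $u_n$ do not die out. By (P2), for $l\ge j+1$,

$$
\mathbb E[\theta_{j+1}\mid\mathbf h,q_l]=\mathbb E[\theta_j\mid\mathbf h,q_l]+\mathbb E[u_jv_j\mid\mathbf h,q_l]. \tag{11}
$$

Let $\phi(\mathbf h,q_l)$ be the sign of the last term. Since $\mathbb E[u_jv_j\mid\mathbf h,q_j]=0$, the $L^1$ norm of that term is

$$
\mathbb E[u_jv_j\phi]
=\mathbb E\Big[u_jv_j\big(\mathbb E[\phi\mid\mathbf h,q_j,s_j]-\mathbb E[\phi\mid\mathbf h,q_j]\big)\Big]\le\delta_{l-j}.
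$$

Fix $n$ and sum (11) over $j<n$. By (5), $\mathbb E[\theta_n\mid\mathbf h,q_l]\to0$ in $L^1$ as $l\to\infty$. The variable $\theta_n$ is a function of $(\mathbf h,q_n)$ bounded by one. Hence (4) turns this limit into a bound that is uniform in $n$:

$$
\mathbb E\,\big|\mathbb E[\theta_n\mid\mathbf h,q_{n+k}]\big|\le\varepsilon_k. \tag{12}
$$

Now take $l=n+k$ and sum (11) over $n\le j<n+k$. With (12), this gives

$$
\mathbb E|\theta_{n+k}|\le\varepsilon_k+\sum_{j=n}^{n+k-1}\mathbb Eu_j.
$$

On the other hand, (9) gives $\mathbb Eu_{n+k}\ge g_X(B)-\mathbb E|\theta_{n+k}|$. Choose $k$ with $\varepsilon_k\le g_X(B)/2$. Then

$$
\sum_{j=n}^{n+k}\mathbb Eu_j\ge\tfrac12\,g_X(B)\qquad\text{for all }n\ge0. \tag{13}
$$

We next remove the dependence on the channel history. Put

$$
\bar\theta_n(x)=\mathbb E[\theta_n\mid x_n=x],\qquad\bar u_n(x)=\mathbb E[u_n\mid x_n=x].
$$

Define the bounded linear operator $T:L^2(g)\to L^2(g_X)$ by $(Tw)(x_1)=\mathbb E[w(x_0,s_0)\mid x_1]$. Because $\theta_n$ and $u_n$ do not depend on the future channel, they are conditionally independent of $(s_n,x_{n+1})$ given $x_n$. Conditioning (9) on $x_{n+1}$ therefore yields

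$$
\bar\theta_{n+1}=T(\bar\theta_n+\bar u_nv). \tag{14}
$$

Let $(\theta,u)$ be a weak $L^2$ limit point of $N^{-1}\sum_{n<N}(\bar\theta_n,\bar u_n)$. The pointwise conditions in (8) are closed and convex, so they pass to the limit. By (13), $\int u\,dg_X\ge g_X(B)/(2k+2)$.

Put $w=\theta+uv$. From (14) and (10), we get $Tw=\theta$ and $\mathbb E[\theta(x_0)\mid h_0]=0$. The signed measure $wg$ has state marginal $\theta g_X$, and its image under $P$ is $(Tw)g_X=\theta g_X$. Its channel marginal is zero. Since $|w|\le1$, both measures $(1\pm w)g$ are steady states. ∎

**Theorem 1.** *Assume (A) or (B). Let $g$ be a steady state and let $c_1,\dots,c_L$ be $g$-integrable. There is a steady state $g^*$, with policy $f^*$, such that*

$$
\int c_i\,dg^*=\int c_i\,dg,\qquad i=1,\dots,L,
$$

*the law $f^*(\cdot\mid x)$ is a point mass unless $x$ is an atom of $g^*_X$, and*

$$
\sum_{x\text{ an atom of }g_X^*}\big(|\operatorname{supp}f^*(\cdot\mid x)|-1\big)\le L. \tag{15}
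$$

*Proof.* Take $\Psi$ and $F$ from Lemma 1. The minimizers of $\int\Psi\,dg'$ over $F$ form a nonempty compact convex set $F_0$. By the Krein–Milman theorem, $F_0$ has an extreme point $g^*$.

Suppose that Lemma 3, applied to $g^*$, yields $w_i=\theta_i+u_iv_i$ for $i=1,\dots,L+1$, with the functions $u_iv_i$ linearly independent in $L^\infty(g^*)$. Subtracting from $w_i$ its conditional mean given $x$ leaves $u_iv_i$. Hence the $w_i$ are also linearly independent.

There is then a nonzero $w=\sum_it_iw_i$ with $\sum_i|t_i|\le1$ and $\int wc\,dg^*=0$. Both $(1\pm w)g^*$ are steady states with the required costs. Moreover, $\int w\Psi\,dg^*=0$, since otherwise one of them would contradict the minimality of $g^*$. So both lie in $F_0$, which contradicts extremality. No such family $w_1,\dots,w_{L+1}$ exists.

Suppose that $f^*$ randomizes on a set of positive measure that contains no atoms. Then, for some rational interval $E$, the set

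$$
B_0=\{x:\ x\text{ is not an atom},\ 0<f^*(E\mid x)<1\}
$$

has positive measure. Split it into $L+1$ disjoint sets of positive measure. Apply Lemma 3 to each of them with $v=\mathbb I_E(s)-f^*(E\mid x)$. The resulting functions $u_iv$ are nonzero and have disjoint supports, which we have just excluded. After a change on a null set, $f^*$ is therefore deterministic off the atoms.

Finally, let $x'$ be an atom at which there are disjoint action sets $E_0,\dots,E_k$ of positive probability. Apply Lemma 3 with $B=\{x'\}$ and $v_i=\mathbb I_{E_i}(s)-f^*(E_i\mid x)$ for $i=1,\dots,k$. Each $u_i(x')$ is positive, so we obtain $k$ linearly independent functions $u_iv_i$ supported at $x'$. If (15) failed, the atoms together would supply $L+1$ such functions, which is again excluded. ∎

**Theorem 2.** *Assume (A) or (B). Suppose that the channel is continuous, or that every $p(\cdot\mid x,s)$ is atomless. For every steady state $g$ and every finite list of $g$-integrable costs, there is a deterministic steady state with exactly the same costs.*

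*Proof.* By (1) and (2), the state marginal of a steady state has no atoms. Apply Theorem 1. ∎

Theorem 2 contains the discounted theorem of [8]. Given a model with atomless initial law $\nu$, atomless kernel $p$ and discount factor $\beta<1$, use the kernel $(1-\beta)\nu+\beta p$. This kernel satisfies (B), and its steady states are the normalized discounted occupation measures.

Under (B), each policy has at most one steady state. Under (A) it may have several, so some randomization could remain hidden in the initial state. The next theorem excludes this when the full state has a transition density, as it does for packet queues under Gauss–Markov fading.

Call $E\subset\mathcal X$ *invariant* for $g$ if $\Pr\{x_0\in E,\ x_1\notin E\}=0$. Call $g$ *ergodic* if every invariant set has probability zero or one. In that case, the time average of an integrable cost $c$ converges almost surely to $\int c\,dg$.

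**Theorem 3.** *In the setting of Theorem 2, suppose also that $P(\cdot\mid x,s)\ll\Lambda$ for one probability measure $\Lambda$ and all $(x,s)\in\mathcal K$. If $g$ is ergodic, then the deterministic steady state can be chosen ergodic.*

*Proof.* In Lemma 1, choose the sets $C_k$ with two further properties. They lie in the set where $dg_X/d\Lambda>0$, and the map $(x,s)\mapsto dP(\cdot\mid x,s)/d\Lambda\in L^1(\Lambda)$ is continuous on each of them. Lusin's theorem allows this because $L^1(\Lambda)$ is separable. Every $g'\in F$ then satisfies $g'_X\ll g_X$.

On $C_k$, the density map is uniformly approximated by finite sums $\sum_i\zeta_i(x,s)y_i$. Here the $\zeta_i$ form a continuous partition of unity on the cube, and the $y_i$ are probability densities. Together with $g'(C_k^c)\le R/k$, this shows that $g'\mapsto g'P$ is continuous from the weak topology to total variation, on subprobability measures with $\int\Psi\,dg'\le R$.

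The deterministic members of $F$ form the zero set of the upper semicontinuous function

$$
g'\mapsto\inf_{\phi\text{ continuous}}\int|s-\phi(x)|^2\,dg'.
$$

They are therefore a $G_\delta$ set. They are also dense in $F$. To see this, apply Theorem 2 to any $g'\in F$, taking as costs $c$, $\Psi$ and any finite list of continuous functions.

Let $N_j$ be the set of members of $F$ that have an invariant set of probability in $[1/j,1-1/j]$. We show that $N_j$ is closed. Split each member of a convergent sequence in $N_j$ into its restrictions to such a set and to the complement. Along a subsequence, both parts converge weakly. Each part satisfies the balance equation in (2), so its state marginals converge in total variation. The two limits are thus balanced and have mutually singular state marginals. Their sum belongs to $N_j$.

For $g'\in F$ and $0<t\le1$, the steady state $(1-t)g'+tg$ is ergodic. Indeed, its state marginal is equivalent to $g_X$, and each of its invariant sets is invariant for $g$. Hence every $N_j$ is nowhere dense. By Baire's theorem, some deterministic member of $F$ lies in none of the $N_j$. ∎

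We now return to the scheduling problem. A *causal policy* may use the whole observed past and private randomness. It may start from any law of $(q_0,h_0)$ with $h_0\sim m$. Consider

$$
\min J_0\quad\text{s.t.}\quad J_i\le D_i,\ \ i=1,\dots,L,\qquad
J_i=\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\,c_i(x_n,s_n). \tag{16}
$$

**Theorem 4.** *Let $\mathcal Q$ be countable, $\mathcal S$ finite, and the channel continuous. Let $c_0,\dots,c_L$ be nonnegative, with $\sum_{i\ge1}c_i(q,h,s)\ge V(q)$ for some $V\ge0$ whose sublevel sets are finite. If (16) has a feasible causal policy with $J_0<\infty$, then its minimum over all causal policies is attained by a deterministic stationary policy started in one of its steady states.*

The condition on $V$ holds for finite buffers. It also holds when $q$ is a vector of packet backlogs, each subject to an average delay constraint.

*Proof.* Consider a sequence of probability measures on $\mathcal K$ with channel marginal $m$ and bounded integrals of $V$. For each $(q,s)$, their densities with respect to $m$ take values in $[0,1]$. Along a diagonal subsequence, all these densities converge weak-* in $L^\infty(m)$. The bound on $V$ makes the tails in $q$ uniformly small. Hence the integrals of all bounded Borel functions converge. By truncation, the integral of a nonnegative cost under the limit is at most the lower limit of its integrals.

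Apply this to the averages of the laws of $(x_n,s_n)$ over $n<N$ under a feasible causal policy. These averages violate the balance equation by at most $2/N$ in total variation. The limit is therefore a steady state with $\int c_i\,dg\le J_i$ for every $i$.

Apply the same compactness to the steady states obtained from a minimizing sequence of policies. This gives a feasible steady state whose objective is at most the infimum in (16). Theorem 2, applied to $c_0,\dots,c_L$, makes it deterministic. ∎

## IV. Counterexamples

In this section we test the hypotheses of Theorem 2. The first example shows that the state observed by the scheduler cannot be an arbitrary non-Markov process, even for the link of [6].

**Proposition 1.** *There is a single link with a stationary ergodic, non-Markov gain process having a marginal density, for which the minimum average power over policies $f(s\mid q,h)$ is attained, but not by any deterministic policy.*

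*Proof.* Let one packet arrive in every slot. Take buffer size $2$, at most two transmissions per slot, no overflow, and $\xi(s)=s$. The number of packets held over is $r_n=q_n-s_n\in\{0,1\}$, and $q_{n+1}=r_n+1$. Every policy has delay at most $2$.

Call $y_n=1/h_n$ the price, and put $d_n=y_{n+1}-y_n$. Since $s_n=1+r_{n-1}-r_n$, the average power is $\mathbb Ey_0$ plus the long-run average of $\mathbb E[r_nd_n]$.

Obtain $(X,Y)$ by applying the normal distribution function to two standard jointly Gaussian variables of correlation $1/2$. Both $X$ and $Y$ are uniform on $[0,1]$. Expansion in orthonormal Hermite polynomials gives

$$
\mathbb E[w(X)w(Y)]=\sum_{j\ge0}2^{-j}\hat w_j^2>0 \tag{17}
$$

for every bounded $w$ that is not zero almost everywhere.

Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $U,U'$ be further independent uniform variables. Concatenate independent copies of the price block

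$$
\big(1+U,\ \ 100+X',\ \ 105+2X'-Y',\ \ 1+U',\ \ 100+X,\ \ 100+Y,\ \ 95+Y\big),
$$

and shift by a uniform random phase. The resulting gain process is stationary and ergodic, and its marginal has a density. Numbering the slots of a block from 1 to 7, we have

$$
d_1,d_4\ge98,\qquad d_2=5+X'-Y',\qquad d_5=Y-X,\qquad d_6=-5,\qquad d_3,d_7<0.
$$

Let $\pi(z)$ be the probability that the policy holds a packet when $q=1$ and the price is $100+z$. For $i=2,5,6$, let $\hat r_i$ be the decision it would take in slot $i$ if $q=1$, using that slot's independent randomization. Checking both values of $r_1$, and both values of $r_4$, gives

$$
\begin{aligned}
r_1d_1+r_2d_2&\ge\hat r_2d_2,\\
r_4d_4+r_5d_5+r_6d_6&\ge\hat r_5d_5-5\max\{\hat r_5,\hat r_6\},\\
r_3d_3+r_7d_7&\ge d_3+d_7.
\end{aligned}
$$

The expectations of the first two right sides add up to $5\,\mathbb E[\pi(X)\pi(Y)]-5\,\mathbb E\pi(X)$. From any initial queue state, the average power is therefore at least

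$$
P^*+\tfrac57\,\mathbb E\big[(\pi(X)-\tfrac12)(\pi(Y)-\tfrac12)\big],
\qquad P^*=\mathbb Ey_0+\tfrac17\big(\mathbb Ed_3+\mathbb Ed_7-\tfrac54\big). \tag{18}
$$

For every $\pi$, equality holds for the following policy. It never holds at prices in $[1,2]$. It follows $\pi$ when $q=1$ and the price is in $[100,101]$. It holds in all other cases.

Thus $\pi\equiv1/2$ attains $P^*$. By (17), no policy does better, and every $\pi$ with values in $\{0,1\}$ does strictly worse. ∎

In this example, rapidly alternating indicators $\pi$ bring (18) arbitrarily close to $P^*$, because $(X,Y)$ has a density. Approximation as in [6] and exact optimality are therefore different properties. By Theorem 2, a deterministic scheduler that also reads the channel history can attain $P^*$ exactly in steady state.

The second example shows that some condition on the queue dynamics is needed.

**Proposition 2.** *There is a model (1) with a continuous i.i.d. channel and two actions, satisfying neither (A) nor (B), in which a bounded cost has mean zero in one steady state and mean one in every deterministic steady state.*

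*Proof.* Let $h_n$ be i.i.d. uniform on $[0,1]$, and let $\mathcal S=\{0,1\}$. Take $\mathcal Q=([0,1]\times\mathcal S)^{\mathbb N}$. The next queue state is obtained by putting $(h,s)$ in front of $q$. Let $\tau$ be the map that deletes the first entry.

The fair-coin policy has a steady state in which $q$ has the uniform product law $\eta$. Let $G$ be the $\tau$-invariant Borel set of points whose orbits are equidistributed with respect to $\eta$. Put $c=\mathbb I\{q\notin G\}$. By the ergodic theorem, this cost has mean zero under $\eta$.

In any steady state, the law $\eta'$ of $q$ is $\tau$-invariant. Averaging continuous functions along orbits shows that the restriction of $\eta'$ to $G$ equals $\eta'(G)\,\eta$. Under a deterministic policy $\phi$, the first entry $(h,s)$ of $q$ satisfies $s=\phi(\tau q,h)$ almost surely. This event has $\eta$-probability $1/2$. Hence $\eta'(G)=0$. ∎

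## V. Conclusion

In this paper, we showed that a continuous, observed Markov channel state makes randomization unnecessary for the steady-state performance of any network with countably many queue states. This holds for any finite number of integrable costs and without any mixing of the channel. The proof rests on a bounded perturbation that exists wherever a policy randomizes. It also gives an exact average-cost theorem for atomless Borel decision processes that are dominated or irreducible, and a bound of $L$ randomizations when atoms are present. The search for an optimal steady state can therefore be restricted to deterministic policies without loss. The argument proves existence only, and it gives neither a threshold structure nor an algorithm.
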